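# Recovery of Generic Matrix Gauge Classes from Energies and Quantum Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-degeneracy and connectivity assumptions, a family $x\mapsto H(x)$ of real symmetric $N\times N$ matrices is known to be determined, up to a constant orthogonal change of basis, by its spectrum and by loop products of the couplings between its eigenstates. We ask whether data involving one state at a time suffice, namely the energy and the quantum metric of each state. For $M\ge2$ parameters and $N\le M(M+1)$, we prove that every loop product is a universal rational function of finitely many derivatives of the metrics. The single-state data then determine a generic smooth family among all smooth families. Inversion is Lipschitz stable in $L^2$ under a spectral gap, an ellipticity condition and an a priori smoothness bound. The threshold is sharp: for $N>M(M+1)$ no such formula exists, and a generic analytic family can be deformed locally without changing the data.

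## 1 Introduction

A Hamiltonian model $H(x)$, depending on a configuration $x\in\mathbb R^M$, makes the same predictions as $Q^\top H(x)Q$ for any constant orthogonal $Q$. Basis-independent data can therefore identify at most its gauge class, and the eigenvalues alone do not. Zhou, Chen, Hsu and Ortner [ZCHO] proved that the class is identified once loop products of the derivative couplings are added, provided the spectrum is simple and the couplings connect all states. They also gave examples in which the products along cycles cannot be omitted.

Each loop product compares two or more eigenvectors. A more modest observable is the *quantum metric* $g^n$ of the $n$-th state [PV], which involves only the eigenvector $u_n$:
$$\langle u_n(x),u_n(x+h)\rangle^2=1-g^n_x(h,h)+O(|h|^3).$$
Its mass-weighted trace is, up to a constant, the diagonal Born–Oppenheimer correction. The metric records how strongly a state is coupled, but not to which states or with which signs. Do the energies and the quantum metrics determine the gauge class?

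At a single configuration there are more couplings than metric entries as soon as $N>M+2$. With one parameter the answer is positive for $N=2$ and nonvanishing coupling, and negative for $N=3$ [ZCHO, Proposition 2.1 and Example 2.1]. With several parameters, however, the couplings at neighbouring configurations constrain each other, since they are derivatives of one frame. We determine how far this constraint reaches, in three contributions for $M\ge2$.

First, if $N\le M(M+1)$, there are universal polynomials $q,p_\gamma$ such that every loop product $\Pi_\gamma$ of every smooth non-degenerate family satisfies
$$q(j^kg)\,\Pi_\gamma=p_\gamma(j^kg),\qquad k=NM^2,$$
where $j^kg$ lists the derivatives of the metrics up to order $k$, and $q(j^kg)$ is generically nonzero (Theorem 2.1). Hence energies and metrics determine a generic smooth family, even across its eigenvalue crossings (Theorem 2.2). In fact $N^2/2+O(N^{3/2})$ of these scalars per configuration suffice generically, however large $M$ is (Theorem 3.2). To leading order this is the number of independent entries of $H$. The invariant of [ZCHO], which also covers non-generic families, has $O(MN^2)$ scalars.

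Second, the threshold is exact. If $N>M(M+1)$, a generic analytic germ has inequivalent deformations with the same energies and metrics (Theorem 3.1). Thus two parameters allow six states but not seven, and three parameters allow twelve but not thirteen.

Third, for a generic family below the threshold, the $L^2$ distance between gauge classes is bounded by a constant times the $L^2$ discrepancy of the data (Theorem 3.3). This holds on bounded Lipschitz domains that stay away from crossings (and, if $M=2$, from some isolated points), for non-degenerate competitors obeying an a priori smoothness bound. No derivatives of the data enter the estimate.

The problem is related to the rigidity of isometric immersions, since $u_n$ is a map into a sphere with induced metric $g^n$. For $N>M(M+1)/2$, the Janet–Cartan construction deforms a generic analytic germ of one such map without changing its metric. In the upper half of our range, therefore, no eigenvector is locally rigid by itself, and rigidity comes from their mutual orthogonality.

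**Outline.** Section 2 proves the rational formula and completeness. Section 3 treats sharpness, the reduced invariant and stability. Section 4 lists what remains open. Appendix A discusses related work, and Appendix B proves Theorem 3.3.

**Notation.** Throughout, $M,N\ge2$ and $s:=M(M+1)/2$. The domain $\mathcal X\subset\mathbb R^M$ is open and connected. We write $\operatorname{Sym}(N)$, $\operatorname{Skew}(N)$ and $\mathsf O(N)$ for the symmetric, skew-symmetric and orthogonal matrices. The Euclidean product $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. We set $(\zeta\odot a)_{\mu\nu}=\frac12(\zeta_\mu a_\nu+\zeta_\nu a_\mu)$ and $(\nabla^{\rm s}a)_{\mu\nu}=\frac12(\partial_\mu a_\nu+\partial_\nu a_\mu)$, applied to each member when $a=(a^n)_{n=1}^N$ is a list of vectors.

## 2 Problem Setting and Main Result

### 2.1 Loop products and quantum metrics

Families $H,\tilde H:\mathcal X\to\operatorname{Sym}(N)$ are *gauge equivalent*, $\tilde H\sim H$, if $\tilde H=Q^\top HQ$ for a constant $Q\in\mathsf O(N)$. We call $H$ *non-degenerate* at $x$ if its eigenvalues satisfy $\lambda_1<\dots<\lambda_N$ there. Near such a point it has an ordered orthonormal eigenframe $u=(u_1,\dots,u_N)$, as regular as $H$ and unique up to the signs of its columns.

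The *derivative couplings* are the skew matrices $\mathcal A^\mu=u^\top\partial_\mu u$. The *interaction graph* joins $m$ and $n$ if $\mathcal A^\mu_{mn}\ne0$ for some $\mu$. A *loop* $\gamma$ consists of states $m_1,\dots,m_l$ and directions $\mu_1,\dots,\mu_l$, with $2\le l\le N$. Its *loop product* is
$$\Pi_\gamma=\mathcal A^{\mu_1}_{m_1m_2}\mathcal A^{\mu_2}_{m_2m_3}\cdots\mathcal A^{\mu_l}_{m_lm_1}.$$
Loops with $l=2$ are called 2-loops, and they are *pure* if $\mu_1=\mu_2$. The *quantum metrics* $g=(g^n)_{n=1}^N$ are
$$g^n_{\mu\nu}=\langle\partial_\mu u_n,\partial_\nu u_n\rangle=\sum_m\mathcal A^\mu_{mn}\mathcal A^\nu_{mn}.\tag{2.1}$$
Both $\Pi_\gamma$ and $g$ are independent of the column signs and of the gauge.

Let $\mathcal X_0$ be the open set where $H$ is non-degenerate and has connected interaction graph. We call $H$ *admissible* if $\mathcal X_0$ is connected and dense in $\mathcal X$.

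**Lemma 2.1.** *Let $H,\tilde H$ be $C^1$ families with the same eigenvalues, and let $H$ be admissible. If their loop products agree on a dense subset of $\mathcal X_0$, then $\tilde H\sim H$.*

*Proof.* By [ZCHO, Theorem 2.1], two non-degenerate $C^1$ families on a connected open set are equivalent if their eigenvalues and loop products agree and the interaction graph is everywhere connected. By continuity this applies on $\mathcal X_0$. The resulting identity $\tilde H=Q^\top HQ$ extends to $\mathcal X$ by density. ∎

A property of smooth families is *generic* if it holds on a residual subset of $C^\infty(\mathcal X,\operatorname{Sym}(N))$ in the Whitney topology. We use Thom's transversality theorem [GG] in the following form. If $Z$ is a semialgebraic set of jets of codimension $c$, then for generic $H$ the points where the jet of $H$ lies in $Z$ form a finite union of submanifolds of codimension at least $c$.

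Near a non-degenerate jet, the jets of the eigenvalues and of the eigenframe are coordinates, so codimensions can be computed from the frame. In particular, a nonzero polynomial in the jet of the frame is generically nonzero on a dense set. Degeneracy has codimension two, and disconnection of the graph has codimension at least $M(N-1)\ge2$. Hence a generic family is admissible on every subdomain of $\mathcal X$.

### 2.2 Variation of the metrics

For a frame $u$ and a skew matrix $\xi$, define $T_u\xi=(a,b)$ by
$$a^n_\mu=\langle\xi u_n,\partial_\mu u_n\rangle,\qquad b^n_{\mu\nu}=\langle\xi u_n,\partial_\mu\partial_\nu u_n\rangle .$$
The map $T_u$ depends on $x$ but does not differentiate $\xi$. For a field $\xi(x)$, the product rule gives
$$\frac{d}{dt}\Big|_{t=0}g(e^{t\xi}u)=2L_u\xi,\qquad L_u\xi:=\nabla^{\rm s}a-b.\tag{2.2}$$

**Definition 2.1 (Ellipticity).** The frame $u$, or a family with this eigenframe, is *elliptic* at $x$ if for every $\zeta\in\mathbb C^M\setminus\{0\}$ the map
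$$\sigma_\zeta(\xi,a'):=T_u(x)\xi+(0,\zeta\odot a')$$
is injective on pairs of a complex skew matrix $\xi$ and a list $a'\in(\mathbb C^M)^N$.

In particular, $T_u(x)$ is injective at an elliptic point.

After a translation and a constant change of basis, any germ of a frame has the form $u=e^W$ near $0$, with $W$ skew and $W(0)=0$. Put $A^\mu=\partial_\mu W(0)$ and $B^{\mu\nu}=\partial_\mu\partial_\nu W(0)$. These are arbitrary skew matrices, subject only to $B^{\mu\nu}=B^{\nu\mu}$, and we now allow them to be complex. At the origin,
$$\partial_\mu u=\mathcal A^\mu=A^\mu,\qquad \partial_\mu\partial_\nu u=B^{\mu\nu}+\tfrac12(A^\mu A^\nu+A^\nu A^\mu).\tag{2.3}$$
The components of $T_u(0)\xi$ are the numbers
$$\sum_m\xi_{mn}C_{mn},\qquad n=1,\dots,N,\tag{2.4}$$
where $C$ runs through the $M+s$ matrices in (2.3).

### 2.3 Generic frames

The threshold enters through the following lemma. We write $E_{ij}=e_ie_j^\top-e_je_i^\top$.

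**Lemma 2.2.** *Let $N\le2s$. For $(A,B)$ outside a proper algebraic set, the following hold.*

1. *The frame is elliptic at $0$. This fails only on an algebraic set of codimension at least $\binom M2+1$.*
2. *If $i\ne j$ and the components (2.4) vanish for all $n\notin\{i,j\}$, then $\xi$ is a multiple of $E_{ij}$.*
3. *If $c$ is symmetric with zero diagonal and $\sum_mc_{mn}A^\mu_{mn}A^\nu_{mn}=0$ for all $n,\mu,\nu$, then $c=0$.*
4. *We have $\sum_{l\in I}A^1_{ml}A^1_{ln}\ne0$ whenever $m\ne n$ and $I$ is a nonempty set of states not containing $m$ or $n$.*

*Proof.* Fix $\xi\ne0$, and let $\Gamma$ be the graph of its nonzero entries, with $e$ edges. For skew $C$, the product $\xi_{mn}C_{mn}$ is symmetric in $m,n$. As linear forms in $C$, the expressions (2.4) are therefore the rows of the unsigned vertex–edge incidence matrix of $\Gamma$, with rescaled columns.

A linear relation among these rows is a vertex weight $w$ with $w_m+w_n=0$ along every edge. So a component with $v$ vertices has rank $v$ if it contains an odd cycle, and rank $v-1$ otherwise. The rows of any proper subset of its vertices are independent.

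Let $r$ be the total rank. We claim that
$$sr-e\ge s-1.\tag{2.5}$$
It suffices to check this for one component with $2\le v\le2s$ vertices. If it contains an odd cycle, then $sr-e\ge v(2s+1-v)/2\ge s$. Otherwise it is bipartite and $sr-e\ge s(v-1)-v^2/4$. This concave function equals $s-1$ at $v=2$ and $s(s-1)$ at $v=2s$, which proves (2.5).

*(1)* The set where ellipticity fails is algebraic, being the projection of an algebraic set along $\mathbb P^{M-1}$. Suppose $\sigma_\zeta(\xi,a')=0$ with $(\xi,a')\ne0$. Then $\xi\ne0$. The expressions (2.4) vanish for $C=A^\mu$, and also for the $\binom M2$ second derivatives of $u$ along the hyperplane $\zeta^\perp$.

For fixed $\zeta$ and $\xi$, these equations impose $Mr$ independent conditions on $A$, and then affine conditions of rank $\binom M2r$ on $B$. This is $sr$ conditions in total. For given $\Gamma$, the projective classes of $\zeta$ and $\xi$ depend on $(M-1)+(e-1)$ parameters. By (2.5), the exceptional set has codimension at least $sr-e-M+2\ge\binom M2+1$.

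*(2)* Subtracting a multiple of $E_{ij}$, we may assume $\xi_{ij}=0$. Suppose $\xi\ne0$, and let $r'$ be the rank of the rows $n\notin\{i,j\}$. As above, it suffices to show $(M+s)r'\ge e$, since $\xi$ has only $e-1$ projective parameters.

For components avoiding $i$ and $j$, this follows from (2.5). A component that meets $\{i,j\}$ and has $v\le N-2$ other vertices contributes $v$ to $r'$. Its number of edges is at most
$$\tbinom v2+2v\le v(N+1)/2\le v(M+s).$$

*(3)* First replace $A^\mu_{mn}A^\nu_{mn}$ by independent unknowns $Y^{\mu\nu}_{mn}$, symmetric in each pair of indices. For fixed $c$ with graph $\Gamma$, the equations impose $sr>e-1$ conditions on $Y$. So for some $Y$ the linear system for $c$ has a nonzero maximal minor.

This minor is linear in each column, and hence in each matrix $(Y^{\mu\nu}_{mn})_{\mu,\nu}\in\operatorname{Sym}(M)$. Matrices of the form $yy^\top$ span $\operatorname{Sym}(M)$. The minor is therefore nonzero for some $Y^{\mu\nu}_{mn}=A^\mu_{mn}A^\nu_{mn}$.

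*(4)* These are finitely many nonzero polynomials. ∎

### 2.4 Comparing two linearizations

From now on $k:=NM^2$. Let $\mathcal O=\mathbb C[[x]]$, with maximal ideal $\mathfrak m$. The next lemma turns an inclusion between ranges of differential operators into an inclusion between ranges of matrices. It depends on having at least two parameters.

**Lemma 2.3.** *Let $u,\tilde u$ be frames with entries in $\mathcal O$, and let $u$ be elliptic at $0$. Suppose that for every skew field $\tilde\xi$ there is a skew field $\xi$ with $L_u\xi\equiv L_{\tilde u}\tilde\xi \pmod{\mathfrak m^{k+1}}$. Then $\operatorname{ran}T_{\tilde u}(0)\subset\operatorname{ran}T_u(0)$.*

*Proof.* Suppose not. Choose a constant $\xi_0$ such that $f:=T_{\tilde u}\xi_0$ satisfies $f(0)\notin\operatorname{ran}T_u(0)$.

*Step 1: A non-characteristic direction.* We claim that $f(0)\notin\operatorname{ran}\sigma_\zeta$ for some $\zeta\ne0$. Otherwise, by injectivity, the preimage $(\xi(\zeta),a'(\zeta))$ of $f(0)$ is holomorphic on $\mathbb C^M\setminus\{0\}$, and $a'$ is homogeneous of degree $-1$. Since $M\ge2$, Hartogs' theorem extends $a'$ to the origin. This forces $a'=0$, so $f(0)\in\operatorname{ran}T_u(0)$, a contradiction.

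Fix such a $\zeta$, and choose linear coordinates $y$ with $y_1=\langle\zeta,x\rangle$.

*Step 2: A system with many solutions.* Let $Z$ be the vector space of triples of power series $(\xi,h,a)$, with $h$ scalar, such that
$$T_u\xi-hf+(a,\nabla^{\rm s}a)\equiv0\pmod{\mathfrak m^{k+1}}.\tag{2.6}$$
Every $h$ occurs in some triple. Indeed, apply the hypothesis to $\tilde\xi=h\xi_0$ and put $(a,b)=hf-T_u\xi$. Then $\nabla^{\rm s}a-b=L_{\tilde u}\tilde\xi-L_u\xi\equiv0$, which gives (2.6).

*Step 3: Counting Cauchy data.* In (2.6), the unknowns $(\xi,h,\partial_{y_1}a)$ enter through the map
$$(\xi,h,a')\mapsto T_u\xi-hf+(0,\zeta\odot a').$$
By Step 1 this map is injective at the origin, so it has a left inverse over $\mathcal O$. Modulo $\mathfrak m^{k+1}$, both $h$ and $\partial_{y_1}a$ are therefore $\mathcal O$-linear combinations of the components of $a,\partial_{y_2}a,\dots,\partial_{y_M}a$.

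If $a|_{y_1=0}\in\mathfrak m^{k+2}$, induction on the power of $y_1$ gives $a\in\mathfrak m^{k+2}$, and then $h\in\mathfrak m^{k+1}$. So the surjection $Z\to\mathcal O/\mathfrak m^{k+1}$ given by $h$ factors through the $(k+1)$-jet of $a|_{y_1=0}$. Comparing dimensions,
$$\binom{k+M}{M}\le NM\binom{k+M}{M-1}.$$
This says $k+1\le NM^2$, contrary to the choice of $k$. ∎

### 2.5 A complete single-state invariant

Let $J$ be the complex vector space of skew-matrix-valued polynomials $W$ of degree at most $k+1$ with $W(0)=0$. The map
$$\Phi(W):=j^kg(e^W)(0)$$
is polynomial with real coefficients. So is each loop product at the origin.

**Theorem 2.1 (Loop products from metrics).** *Let $M\ge2$, $N\le M(M+1)$ and $k=NM^2$. There are real polynomials $q$ and $p_\gamma$, independent of the family, with $q\circ\Phi\not\equiv0$ and*
$$q(j^kg(x))\,\Pi_\gamma(x)=p_\gamma(j^kg(x))\tag{2.7}$$
*for every loop $\gamma$, every $C^{k+1}$ family, and every point $x$ where the family is non-degenerate.*

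*Proof.* Let $Y$ be the Zariski closure of $\Phi(J)$. By generic smoothness and Lemma 2.2, there is a nonempty Zariski open set $J_0\subset J$ on which $d\Phi_W$ maps onto the tangent space $T_{\Phi(W)}Y$ and properties (1)–(4) hold.

Take $W\in J_0$ and any $\tilde W\in J$ with $\Phi(\tilde W)=\Phi(W)$. No genericity is assumed of $\tilde W$. Put $u=e^W$ and $\tilde u=e^{\tilde W}$.

*Step 1: Inclusion of ranges.* Since $\Phi$ takes values in $Y$,
$$\operatorname{ran}d\Phi_{\tilde W}\subset T_{\Phi(W)}Y=\operatorname{ran}d\Phi_W .$$
By (2.2), $\operatorname{ran}d\Phi_W$ consists of the $k$-jets of the fields $L_u\xi$, and likewise for $\tilde W$. The normalization $u(0)=I$ does not affect this, because constant $\xi$ satisfy $L_u\xi=0$. Lemma 2.3 now gives
$$T_{\tilde u}(0)=T_u(0)R$$
for a linear map $R$ on the complex skew matrices.

*Step 2: $R$ is diagonal.* The components of $T_{\tilde u}(0)E_{ij}$ with $n\notin\{i,j\}$ vanish. By (2), $RE_{ij}=r_{ij}E_{ij}$ for scalars $r_{ij}=r_{ji}$. Comparing the components with $n=j$ gives
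$$\tilde C_{ij}=r_{ij}C_{ij}\qquad(i\ne j)\tag{2.8}$$
for each matrix $C$ in (2.3) and its counterpart $\tilde C$ for $\tilde u$.

*Step 3: The factors are vertex signs.* In particular $\tilde A^\mu_{mn}=r_{mn}A^\mu_{mn}$. Equality of the metrics at the origin reads
$$\sum_{m\ne n}(r_{mn}^2-1)A^\mu_{mn}A^\nu_{mn}=0,$$
so $r_{mn}=\pm1$ by (3).

Next apply (2.8) to $C=\partial_1^2u(0)$, whose symmetric part is $(A^1)^2$. This gives
$$\sum_{l\ne m,n}(r_{ml}r_{ln}-r_{mn})A^1_{ml}A^1_{ln}=0 .$$
Each coefficient is $0$ or $-2r_{mn}$, so by (4) all of them vanish. Thus $r_{mn}=\epsilon_m\epsilon_n$, with $\epsilon_1=1$ and $\epsilon_n=r_{1n}$. These signs cancel around every loop, and hence $\Pi_\gamma(\tilde W)=\Pi_\gamma(W)$.

*Step 4: Rationality.* Let $Y'$ be the Zariski closure of the image of $(\Phi,\Pi_\gamma)$. By Chevalley's theorem, the image of $J_0$ contains a dense open subset of $Y'$. By Step 3, the projection $Y'\to Y$ is injective on that subset. A dominant, generically injective morphism of irreducible complex varieties is birational. Therefore $(q\circ\Phi)\,\Pi_\gamma=p_\gamma\circ\Phi$ on $J$, for polynomials with $q\circ\Phi\not\equiv0$.

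There are finitely many loops, so we may use a common $q$. Taking real or imaginary parts makes the coefficients real. Finally, the normalized $(k+1)$-jet of any eigenframe is that of $e^W$ for a real $W\in J$, which gives (2.7). ∎

**Definition 2.2.** Let $N\le M(M+1)$. A smooth family is *regular* if it is admissible and, on a dense subset of $\mathcal X_0$, both $q(j^kg)$ and all couplings $\mathcal A^\mu_{mn}$ with $m\ne n$ are nonzero.

**Theorem 2.2 (Completeness).** *Let $M\ge2$ and $N\le M(M+1)$. A generic smooth family is regular on every subdomain of $\mathcal X$. If $H$ is regular and $\tilde H$ is any $C^{k+1}$ family, then $\tilde H\sim H$ if and only if the two families have the same eigenvalues and, at non-degenerate points, the same quantum metrics.*

*Proof.* Genericity follows from Section 2.1, since $q\circ\Phi$ and the couplings are nonzero polynomials. Equivalent families have the same data. Conversely, if the data agree, then (2.7), applied to both families, shows that the loop products agree wherever $q(j^kg)\ne0$. Lemma 2.1 completes the proof. ∎

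## 3 Examples and Refinements

We first show that neither genericity nor the bound on $N$ can be dropped. We then reduce the number of scalars and state the stability estimate.

### 3.1 Necessity of the hypotheses

**Example 3.1 (Genericity is needed).** This is a variant of [ZCHO, Example 2.1]. Let $N\ge3$, let $\Lambda$ be diagonal with distinct entries, and let $\Omega^1,\dots,\Omega^M$ be commuting skew matrices with $\Omega^1_{12}\Omega^1_{23}\Omega^1_{31}\ne0$. Put $\Omega(x)=\sum_\mu x_\mu\Omega^\mu$ and
$$H_\pm=e^{\pm\Omega(x)}\Lambda e^{\mp\Omega(x)} .$$
The couplings are $\pm\Omega^\mu$. The two families have the same energies and metrics but opposite triangle products, so they are inequivalent.

Above the threshold, failure is no longer exceptional.

**Theorem 3.1 (Sharpness).** *Let $M\ge2$ and $N>M(M+1)$. There is a proper algebraic set of pairs $(A,B)$ with the following property. Suppose $H$ is real analytic and non-degenerate near $x_0$, and the normalized 2-jet of its eigenframe at $x_0$ lies outside this set. Then on a neighbourhood of $x_0$ there are analytic families $H_\varepsilon$, depending analytically on $\varepsilon$ with $H_0=H$, such that*

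- *all $H_\varepsilon$ have the same eigenvalues and quantum metrics;*
- *for small $\varepsilon\ne0$, some pure 2-loop of $H_\varepsilon$ at $x_0$ differs from that of $H$, so $H_\varepsilon\not\sim H$.*

*In particular, identities (2.7) with $q\circ\Phi\not\equiv0$ do not exist for any order $k$.*

*Proof.* Write $u=e^W$ near $x_0=0$.

*Step 1: The generic condition.* Consider the $s$ matrices $\partial_\mu u(0)$ with $\mu\le M$ and $\partial_\alpha\partial_\beta u(0)$ with $\alpha\le\beta<M$. We require that the $Ns$ linear forms (2.4) in $\xi$ belonging to these matrices be independent. This is a Zariski open condition, so one example suffices.

Replace $A$ by $\tau A$, divide the corresponding forms by $\tau$, and let $\tau\to0$. By (2.3), it is enough to find $s$ skew matrices $C_1,\dots,C_s$ whose forms are independent.

By Walecki's theorem [Al], the complete graph on $2s+1$ vertices is the edge-disjoint union of $s$ Hamilton cycles. Each has odd length. Attach each of the remaining $N-2s-1$ vertices to the $i$-th cycle by an edge to vertex $i$. This gives $s$ edge-disjoint connected spanning graphs, each containing an odd cycle. Let $C_i$ have entries $\pm1$ on the edges of the $i$-th graph and zero elsewhere. The forms for different $i$ involve disjoint entries of $\xi$. Each group has rank $N$, by the rank computation in Lemma 2.2.

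*Step 2: The equations for one more variable.* We follow Janet's induction [Ja]. Suppose a frame $v=e^V$ has been constructed on the coordinate subspace $\mathbb R^{j-1}$, that it is analytic in $(x,\varepsilon)$, equals $u$ for $\varepsilon=0$, and has the same metrics as $u$ on that subspace. For $j=1$, take $V(0)=0$.

Put $t=x_j$, let $\alpha,\beta<j$, and denote derivatives by subscripts. For each column $w$ of $v$, consider
$$\mathrm I=\big(\tfrac12\langle w_t,w_t\rangle,\ \langle w_t,w_\alpha\rangle,\ \langle w_t,w_{\alpha\beta}\rangle\big),$$
$$\mathrm{II}=\big(\langle w_{tt},w_t\rangle,\ \langle w_{tt},w_\alpha\rangle,\ \langle w_{tt},w_{\alpha\beta}\rangle-\langle w_{t\alpha},w_{t\beta}\rangle\big).$$
Let $G$ be the metric induced by $w$, and put $\Gamma_{\alpha\beta}=\frac12(\partial_\alpha G_{t\beta}+\partial_\beta G_{t\alpha}-\partial_tG_{\alpha\beta})$. Then
$$\mathrm I=\big(\tfrac12G_{tt},\,G_{t\alpha},\,\Gamma_{\alpha\beta}\big),\qquad
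\mathrm{II}=\big(\tfrac12\partial_tG_{tt},\ \partial_tG_{t\alpha}-\tfrac12\partial_\alpha G_{tt},\ \partial_t\Gamma_{\alpha\beta}-\tfrac12\partial_\alpha\partial_\beta G_{tt}\big).$$

Suppose that $\mathrm I(v)=\mathrm I(u)$ on $\{t=0\}$ and $\mathrm{II}(v)=\mathrm{II}(u)$ on $\mathbb R^j$. The difference $h$ of the metrics then satisfies, in turn, $h_{tt}=0$, $h_{t\alpha}=0$ and $\partial_t^2h_{\alpha\beta}=0$. Also $h_{\alpha\beta}=\partial_th_{\alpha\beta}=0$ at $t=0$. Hence $h=0$ on $\mathbb R^j$ near the origin.

*Step 3: Solving the equations.* At the 2-jet of $W$ at the origin, the derivative of $\mathrm I$ with respect to $V_t$ equals the derivative of $\mathrm{II}$ with respect to $V_{tt}$. It consists of some of the forms from Step 1, so it is surjective. Let $Z$ be a complement of its kernel.

The analytic implicit function theorem solves $\mathrm I(v)=\mathrm I(u)$ on $\{t=0\}$ with $V_t\in W_t+Z$. When $j=1$, the kernel contains some $\eta\ne0$, because $\binom N2>N$. In that case we solve instead with $V_t\in W_t+\varepsilon\eta+Z$.

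The same theorem solves $\mathrm{II}(v)=\mathrm{II}(u)$, with $V_{tt}\in W_{tt}+Z$, for $V_{tt}$ in terms of $x$ and the other derivatives of $V$ of order at most two. The Cauchy–Kovalevskaya theorem, with $\varepsilon$ as a parameter, extends $V$ to $\mathbb R^j$. By uniqueness, $V=W$ for $\varepsilon=0$. This completes the induction.

*Step 4: Inequivalence.* Set $H_\varepsilon=v\operatorname{diag}(\lambda_1,\dots,\lambda_N)v^\top$. For small $\varepsilon\ne0$, its coupling $\partial_1V(0)$ is close to $A^1$ but different from it. So the square of some entry has changed.

For the last assertion, choose a real polynomial $W$ that satisfies both the condition of Step 1 and $q(\Phi(W))\ne0$. Then (2.7) would force $H_\varepsilon$ and $H$ to have the same 2-loops at $x_0$. ∎

**Remark 3.1 (Above the threshold).** For every $N$ and $M\ge2$, the eigenvalues and the 2-loops still determine a generic family among all $C^2$ families. Near a point where no coupling vanishes, equality of the 2-loops gives $\tilde{\mathcal A}^\mu_{mn}=r_{mn}\mathcal A^\mu_{mn}$ with constant signs $r_{mn}$. Both sets of couplings satisfy $\partial_1\mathcal A^2-\partial_2\mathcal A^1=-[\mathcal A^1,\mathcal A^2]$. Hence
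$$\sum_{l\ne m,n}(r_{ml}r_{ln}-r_{mn})(\mathcal A^1_{ml}\mathcal A^2_{ln}-\mathcal A^2_{ml}\mathcal A^1_{ln})=0 .$$
Generically, on a dense set, no nonempty subsum of the second factors vanishes. The signs then factor as in Step 3 of Theorem 2.1, and Lemma 2.1 applies. With two or more parameters, the cycle products are thus needed for uniqueness only at non-generic families.

### 3.2 An invariant whose size does not grow with the number of parameters

Let $d\ge2$ be the least integer with $d(d+1)\ge N$. Then $d\le\sqrt N+1$ and $d(d+1)\le N+2d$.

**Theorem 3.2.** *Let $M\ge2$ and $N\le M(M+1)$. A generic smooth family is determined up to gauge, among all smooth families, by its eigenvalues and the following data at non-degenerate points:*
$$g^n_{\mu\nu}\quad(1\le n\le N,\ \ 1\le\mu\le\nu\le d),\qquad\qquad \theta:=\sum_{\nu>d}g^1_{\nu\nu}.$$
*These are $N+Nd(d+1)/2+1=N^2/2+O(N^{3/2})$ scalars per configuration.*

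*Proof.* For $M=d$ this is Theorem 2.2, so let $M>d$. Write $w=u_1$, with components $w_i$, and consider the functions
$$w_iw_j\quad(i\le j),\qquad w_i\partial_\nu w_j-w_j\partial_\nu w_i\quad(i<j,\ \nu>d).\tag{3.1}$$
Their Wronskian with respect to $x_1$ is a polynomial in the jet of $w$, and it is not identically zero. To see this, let $c(t)=(e^{2^it})_{i=1}^N$, and let $w$ be $c/|c|$ evaluated at $x_1+\sum_{\nu>d}x_1^\nu x_\nu$. On the $x_1$-axis, the functions (3.1) are nonzero multiples of
$$t^\nu e^{(2^i+2^j)t}/|c(t)|^2,$$
with $\nu=0$ for the first group. These analytic functions are linearly independent.

A generic $H$ is therefore admissible and has a dense open set on which three conditions hold. The Wronskian is nonzero, no off-diagonal coupling vanishes, and the denominator of Theorem 2.1 for the slices in the first $d$ variables is nonzero.

Let $\tilde H$ have the same data, and work in a small box inside this set. By (2.7) on the slices, all loop products with directions at most $d$ agree. Choose the column signs of $\tilde u$ so that $\tilde{\mathcal A}^1_{1n}=\mathcal A^1_{1n}$. The 2-loops and the triangles through state $1$ then give $\tilde{\mathcal A}^\mu=\mathcal A^\mu$ for $\mu\le d$. Hence $Q:=\tilde uu^\top$ does not depend on $x_1,\dots,x_d$.

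Put $\omega_\nu=Q^\top\partial_\nu Q$. Equality of $\theta$ reads
$$2\sum_{\nu>d}\langle\omega_\nu w,\partial_\nu w\rangle+\Big\langle w,\sum_{\nu>d}\omega_\nu^\top\omega_\nu w\Big\rangle=0 .$$
Along each line in the direction $x_1$, this is a linear relation with constant coefficients among the functions (3.1). Thus every $\omega_\nu$ vanishes, and $Q$ is constant on the box. All loop products agree on a dense set, and Lemma 2.1 applies. ∎

### 3.3 Well-posedness on bounded domains

Formula (2.7) is poorly suited to estimates, since it differentiates the data and its denominator can vanish. Ellipticity avoids both difficulties.

**Theorem 3.3 (Stability).** *Let $M\ge2$ and $N\le M(M+1)$, and let $U$ be a bounded connected Lipschitz domain with $\overline U\subset\mathcal X$. Let $H$ be smooth, regular on $U$, and non-degenerate and elliptic at every point of $\overline U$. For each $B_0$ there is a constant $C=C(H,U,B_0)$ such that*
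$$\min_{Q\in\mathsf O(N)}\|\tilde H-Q^\top HQ\|_{L^2(U)}\le C\Big(\|\tilde\lambda-\lambda\|_{L^2(U)}+\|\tilde g-g\|_{L^2(U)}\Big)$$
*for every $\tilde H$ that is non-degenerate on $\overline U$ and satisfies $\|\tilde H\|_{C^{k+2}(\overline U)}\le B_0$.*

The proof is in Appendix B.

**Remark 3.2 (The hypotheses).** By Lemma 2.2(1), ellipticity fails in codimension at least $\binom M2+1$, which exceeds $M$ when $M\ge3$. In that case a generic family satisfies the hypotheses on every such $U$ whose closure avoids its crossings. For $M=2$ one may also have to avoid isolated points.

The estimate in [ZCHO, Theorem 3.1] uses loop products, holds in the supremum norm, and allows $C^1$ competitors. Theorem 3.3 needs more smoothness and has a non-explicit constant. In return, it uses only the mean-square error of single-state data.

## 4 Conclusion

For $M\ge2$ parameters, the loop products of a real symmetric family are rational functions of its quantum metrics and their derivatives exactly when $N\le M(M+1)$. In this range, energies and metrics identify generic smooth families, and they do so stably under the hypotheses of Theorem 3.3.

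Several questions remain. The polynomials in (2.7) are obtained by an existence argument, and we have not optimized the order $NM^2$. Our uniqueness theorem does not cover $C^1$ competitors. The non-uniqueness above the threshold is local and analytic, so global uniqueness for generic smooth families in that range is not decided. Complex Hermitian families, where each state also carries a Berry curvature, are not treated. Finally, we have not tested the invariant numerically.

## Appendix A Relation with existing work

### A.1 Loop products

The closest work is [ZCHO]. From it we take the problem of recovering gauge classes from pointwise invariants, and the passage from loop products to the gauge class in Lemma 2.1. Its minimality examples show that no component of that invariant can be dropped if all non-degenerate families with connected graphs are to be identified. They are consistent with our results, which concern generic families with at least two parameters.

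### A.2 Quantum geometry

Graf and Piéchon [GP] solve the forward problem of expressing each state's metric and Berry curvature through the Hamiltonian and its eigenvalues. Avdoshkin and Popov [AP] show that, for a single complex state, these tensors do not determine the state manifold in general. They do for holomorphic maps, by Calabi's rigidity theorem [Cal].

Mitscherling, Avdoshkin and Moore [MAM] develop multi-state invariants and record the sum rule underlying (2.1). They point out that the separation of multi-state geometry into intrinsic and extrinsic parts is not understood. For real families, Theorems 2.1 and 3.1 decide when the loop products are intrinsic to the collection of single-state metrics. We know of no earlier result of this kind.

### A.3 Isometric immersions and frameworks

Steps 2 and 3 of Theorem 3.1 adapt the classical argument of Janet [Ja] and Cartan [Car]. The additional point is the independence of the equations for all $N$ columns at once, which is where Walecki's decomposition enters.

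For one map into Euclidean space, Berger, Bryant and Griffiths [BBG] prove rigidity of general submanifolds whose codimension is at most about their dimension. They also obtain finite-dimensionality of the deformations in a larger range. Our problem couples $N$ such maps, and our proof does not use the Gauss equations.

The comparison of tangent spaces in Step 1 of Theorem 2.1 follows an idea of Connelly [Co] for generic bar frameworks; see also [GHT]. Step 1 of Lemma 2.3 is the known fact that complex ellipticity implies cancellation in two or more variables [GR].

## Appendix B Proof of Theorem 3.3

Norms without a subscript are those of $L^2(U)$. The maps $T_u$ and $L_u$ do not depend on the column signs. They are therefore defined on all of $\overline U$, even if no global eigenframe exists.

We use a Korn inequality due to Aronszajn and Smith [Sm], in the form of [DG, Theorem 1.3]. Let $\mathbb A$ be a homogeneous first-order operator with constant coefficients whose symbol is injective at every nonzero complex covector. Then, on a bounded Lipschitz domain,
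$$\|a\|_{H^1}\le C(\|\mathbb Aa\|+\|a\|).$$
By freezing coefficients and using a partition of unity, the same bound holds for first-order operators with smooth coefficients whose principal symbol has this property at each point of $\overline U$.

**Lemma B.1.** *Under the hypotheses of Theorem 3.3, $\|\xi\|\le C\|L_u\xi\|$ for every skew field $\xi\in C^1(\overline U)$ with mean zero.*

*Proof.* Let $\pi(x)$ be the orthogonal projection onto the complement of $\operatorname{ran}T_u(x)$. It is smooth, since $T_u$ is injective. Define $\mathcal Ka=\pi(a,\nabla^{\rm s}a)$. By ellipticity, its principal symbol $a\mapsto\pi(0,\zeta\odot a)$ is injective for all complex $\zeta\ne0$.

If $T_u\xi=(a,b)$, then (2.2) gives
$$T_u\xi=(a,\nabla^{\rm s}a)-(0,L_u\xi),\qquad \mathcal Ka=\pi(0,L_u\xi).$$
The Korn inequality and the uniform injectivity of $T_u$ yield
$$\|\xi\|+\|a\|_{H^1}\le C(\|L_u\xi\|+\|a\|).\tag{B.1}$$

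Suppose the lemma fails. Take $\xi_i$ with mean zero, $\|\xi_i\|=1$ and $L_u\xi_i\to0$. The corresponding $a_i$ are bounded in $H^1$, so a subsequence converges in $L^2$. By (B.1) applied to differences, $\xi_i\to\xi$ in $L^2$ and $a_i\to a$ in $H^1$.

The limit satisfies $T_u\xi=(a,\nabla^{\rm s}a)$, and hence $\mathcal Ka=0$. Since $\mathcal K^*\mathcal K$ is elliptic, $a$ is smooth in $U$. So $\xi$ is smooth too, and $L_u\xi=0$.

Apply (2.7) to the frames $e^{t\xi}u$ and differentiate at $t=0$, denoting this derivative by a dot. By (2.2) we have $\dot g=0$, so $q(j^kg)\dot\Pi_\gamma=0$. For the pure 2-loops this says
$$q(j^kg)\,\mathcal A^\mu_{mn}\,\dot{\mathcal A}^\mu_{mn}=0,\qquad\text{where }\dot{\mathcal A}^\mu=u^\top(\partial_\mu\xi)u .$$
By regularity of $H$, $\partial_\mu\xi=0$ on a dense set. Hence $\xi$ is constant, and it vanishes because its mean is zero. This contradicts $\|\xi\|=1$. ∎

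*Proof of Theorem 3.3.* Suppose the estimate fails. Then there are competitors $H_i$ for which the ratio of the left side to the data discrepancy tends to infinity. The left side is bounded, so the discrepancy tends to zero.

*Step 1: Convergence of the competitors.* By the Arzelà–Ascoli theorem, a subsequence converges in $C^{k+1}(\overline U)$. The limit has the eigenvalues of $H$, so it is non-degenerate on $\overline U$. It therefore also has the metrics of $H$, and Theorem 2.2 shows that it is equivalent to $H$. After a constant change of basis, $H_i\to H$ in $C^{k+1}(\overline U)$.

*Step 2: A normalized relative frame.* Write $\tilde H=H_i$ for large $i$, and choose signs so that $\langle\tilde u_n,u_n\rangle>0$. The orthogonal field $Q=\sum_n\tilde u_nu_n^\top$ is globally defined and tends to $I$ in $C^2(\overline U)$. By the polar decomposition, a further constant change of basis, tending to $I$, makes the mean of $Q$ symmetric.

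Put $V=Q-I$. Its skew part $\xi$ has mean zero, and its symmetric part is $-\frac12V^\top V$. In particular, $\|V\|\le2\|\xi\|$ for large $i$.

*Step 3: Absorbing the nonlinearity.* Substituting $\tilde u=(I+V)u$ in (2.1) gives the pointwise bound
$$|\tilde g-g-2L_u\xi|\le C(|V|^2+|\nabla V|^2).$$
The Gagliardo–Nirenberg inequality [Ni] gives $\|V\|_{W^{1,4}}^2\le C\|V\|_{W^{2,\infty}}\|V\|$. With Lemma B.1, we obtain
$$\|V\|\le C\|\tilde g-g\|+C\|V\|_{W^{2,\infty}}\|V\| .$$
For large $i$ the last term can be absorbed, so $\|V\|\le C\|\tilde g-g\|$.

Finally, $\tilde H=Qu\operatorname{diag}(\tilde\lambda)u^\top Q^\top$. Therefore
$$\|\tilde H-H\|\le C(\|\tilde\lambda-\lambda\|+\|V\|)\le C(\|\tilde\lambda-\lambda\|+\|\tilde g-g\|),$$
with $C$ independent of $i$. This contradicts the choice of the $H_i$. ∎
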